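# LOCKING MANY TASKS: MINIMAX RATES FOR MARGINALS-FIRST PREDICTION OF GAUSSIAN FIELDS AND EVENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A surrogate model often serves many users. Each fits a predictive distribution for one task, such as a grid value or an exceedance. A joint predictor must then keep all of these marginals. With one task, this constraint costs only that task's own error. We study its cost with $k$ tasks and $K$ labels.

Each marginal may be fitted by any rule that sees its own task's labels. The joint predictor may use all labels and any combination of task values. We consider two families with a single unknown parameter: a common shift of any nondegenerate Gaussian vector, and a bounded tilt of any law of binary tasks that moves every task. Without locks, their Kullback–Leibler risk is $O(1/K)$. With locks, the minimax risk is $\min_j\{j/K+d_j/\sqrt K\}$, up to factors $\log K$ and $\log 2k$. Here $d_j$ is the Kolmogorov width of the tasks.

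For stationary Gaussian fields of smoothness $\alpha$ on a periodic $D$-dimensional grid, we remove the logarithms. For $K$ above a constant, the risk has exact order $\min\{k/K,\;K^{-(2\alpha+D)/(2\alpha+2D)}\}$. Pointwise Student predictives and a reverse information projection attain it, at every resolution. Joining continuous, fully supported marginals by the true copula has risk at least $\min\{1/32,\;k/(8K)\}$, however each is fitted from its own labels.

## 1 INTRODUCTION

Anonymous (2026) adapt the residual law of a frozen neural operator while keeping a supplied distribution for one task. They multiply that marginal by an adapted conditional density. The joint error then splits exactly, and the lock costs the error of the supplied marginal.

That construction has room for one marginal. A deployed field forecast usually has many. Calibrating each location separately and restoring dependence afterwards is standard in ensemble postprocessing and copula modelling. We call this a *marginals-first pipeline*. If every such marginal is locked, how well can few labels still determine the joint law?

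Two answers seem plausible. Each marginal has error of order $1/K$, so the joint error might also be $1/K$. Or the errors might add to $k/K$, which diverges as the grid is refined. For a field of finite smoothness on a fine grid, both answers are wrong. For the periodic Ornstein–Uhlenbeck field, the best possible rate is $K^{-2/3}$, although only one scalar is unknown.

The obstruction is the following. A rule that learns its own marginal must respond to its own sampling noise. Across tasks, that noise has components in directions where the target barely varies. Every locked law inherits them, and a bet that adds up one-task payoffs exposes them. Such a bet must stay positive, which limits its total stake. Hence a few directions cost $1/K$ each, and the remaining noise is charged once, at its largest size across tasks. Kolmogorov widths give the best division.

Our main contribution is a minimax rate, sharp up to logarithms, over all marginals-first pipelines for Gaussian shifts and for bounded tilts of binary tasks (Theorem 1). For stationary Gaussian fields we give the exact order, together with the effect of loosening the locks (Theorem 2). We also show that the true copula is a poor way to join fitted marginals on a fine grid (Theorem 3). For arbitrary targets and finitely many tasks, we characterize when the cost of locking is linear in the marginal errors (Theorem 4). All proofs are in the appendix.

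## 2 SEVERAL TASK MARGINALS AND THEIR PRICE

Write the residual as $Y=(Z,U)$. The tasks are $Z=(Z_1,\dots,Z_k)$, in $\mathbb R^k$ or $\{0,1\}^k$, and $U$ holds any remaining real coordinates. A predictor may put mass on any combination of task values. This holds for linearly independent functionals, such as grid values, and for their exceedance indicators. We omit inputs $x$.

Let $m=(m_t)$ be the supplied marginals, and write $Q_t$ for the law of $Z_t$ under $Q$. For a tolerance $\tau\ge0$, define the locked class and its *price* by

$$\mathcal F_\tau(m)=\{Q:\ \mathrm{TV}(Q_t,m_t)\le\tau\text{ for all }t\},\qquad \Pi_\tau(P,m)=\inf_{Q\in\mathcal F_\tau(m)}\mathrm{KL}(P\|Q).\tag{1}$$

Exact locks have $\tau=0$, and we write $\Pi=\Pi_0$. The price is paid even by a predictor that knows $P$. It depends only on the law of $Z$.

**Proposition 1** (Classical reverse projection). *If $\Pi_\tau(H,m)<\infty$, then $\mathrm{KL}(H\|\cdot)$ has a minimizer $\Lambda$ over $\mathcal F_\tau(m)$. For every $P$,*

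$$\Pi_\tau(P,m)\le \mathrm{KL}(P\|\Lambda)\le \Pi_\tau(P,m)+\mathrm{KL}(P\|H).\tag{2}$$

This is the four-point property of Csiszár & Tusnády (1984). It holds sample by sample, so $H$ and $m$ may use the same labels. For example, $H$ may be a progressive mixture of joint candidates (Yang, 2000). With one exact lock, $\Lambda=m(z)H(u\mid z)$, the construction of Anonymous (2026).

By (2), it remains to understand the price. We use two tools. Put $\ell(x)=x-1-\log x$.

**Proposition 2** (Thinning and betting). *For every law $G$ with $G_t\ll m_t$ for all $t$,*

$$\Pi(P,m)\le \mathrm{KL}(P\|G)+\mathbb E_P\max_t\log_+\frac{dG_t}{dm_t}(Z_t).\tag{3}$$

*Moreover, with $F=\sum_tf_t(Z_t)$ and the supremum over bounded measurable $f_t\ge0$,*

$$\Pi(P,m)=\sup_f\Big\{\sum_t(P_t-m_t)(f_t)-\mathbb E_P\,\ell(F)\Big\}.\tag{4}$$

Taking $G=P=H$ in (3) shows that Proposition 1 applies whenever every $\mathrm{KL}(H_t\|m_t)$ is finite.

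## 3 MARGINALS-FIRST PIPELINES

### 3.1 Modules and the joint predictor

We observe $K$ i.i.d. labels from $P_\theta$. A *module* for task $t$ is any measurable rule that maps the $K$ observed values of $Z_t$ to a law $m_t$. Modules may differ across tasks, know the target family, and share randomness that is independent of the labels.

A *pipeline* consists of $k$ modules and a joint predictor $\widehat Q\in\mathcal F_\tau(m)$. The joint predictor may use all coordinates of all labels. Define

$$\mathcal R_K(\tau)=\inf_{\text{pipelines}}\ \sup_\theta\ \mathbb E_\theta\,\mathrm{KL}(P_\theta\|\widehat Q).\tag{5}$$

The infimum includes the modules. A lower bound on (5) therefore cannot be avoided by fitting each marginal differently.

### 3.2 Two one-parameter families

**(G) Gaussian tasks.** Let $Y=Z=\theta\mathbf 1+X$, with $|\theta|\le1$ and $X\sim N(0,\Sigma)$. Here $\Sigma$ is any known positive-definite correlation matrix.

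**(E) Event tasks.** Let $P_0$ be any known law with binary tasks. Let $dP_\theta=(1+\theta s)\,dP_0$ for $|\theta|\le1/2$, where $s$ is known, $|s|\le1$ and $\mathbb E_0s=0$. Assume that the tilt moves every task: $|\mathbb E_0[sZ_t]|\ge\kappa>0$ for all $t$.

Both families are easy without locks. In (G), generalized least squares gives a plug-in law $H=P_{\hat\theta}$ with risk $1/(2K)$. In (E), invert the frequency of the first task and clip the estimate to $[-1/2,1/2]$. Since $\mathrm{KL}(P_\theta\|P_{\hat\theta})\le2(\hat\theta-\theta)^2$, the risk is at most $1/(2\kappa^2K)$.

### 3.3 Widths of the task set

Let $\phi_t=Z_t-\mathbb E_0Z_t\in L^2(P_0)$. Define

$$d_j=\inf_{\dim V\le j}\ \max_t\ \mathrm{dist}(\phi_t,V),\qquad \omega_K=\min_{j\ge0}\Big\{\frac jK+\frac{d_j}{\sqrt K}\Big\}.\tag{6}$$

Thus $d_j$ is the largest task standard deviation left unexplained by the best $j$ directions. Always $\omega_K\le\min\{k/K,K^{-1/2}\}$. Independent Gaussian tasks attain this order, because for them $d_j^2\ge1-j/k$.

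## 4 LIMITS OF LOCKED PREDICTION

### 4.1 Widths determine the minimax risk

**Theorem 1** (Price of fitting marginals first). *In each of the families (G) and (E), for every $k\ge1$ and $K\ge K_0$,*

$$\frac{c\,\omega_K}{\log K}\ \le\ \mathcal R_K(0)\ \le\ C\,\omega_K\log(2k).\tag{7}$$

*The positive constants $c,C,K_0$ are universal in (G) and depend only on $\kappa$ in (E).*

Write $\bar Z_t$ for the sample mean of task $t$. The upper bound uses the modules $N(\bar Z_t,1)$ in (G) and clipped frequencies in (E), followed by Proposition 1. The widths enter only its analysis.

In (E), the joint law of the tasks is unrestricted. Their pairwise covariances still determine the risk, up to the factors in (7).

### 4.2 The exact rate for a field

Let the tasks be the values on the periodic grid $\mathbb Z_n^D$, so that $k=n^D$. Write $|\xi|$ for the periodic sup-norm of $\xi\in\mathbb Z_n^D$. In family (G), assume for some $\alpha>0$ and $B\ge1$ that

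$$\Sigma_{tt'}=\sum_{\xi\in\mathbb Z_n^D}\mu(\xi)e^{2\pi i\xi\cdot(t-t')/n},\qquad B^{-1}\le\mu(\xi)(1+|\xi|)^{D+2\alpha}\le B.\tag{8}$$

This includes a periodic Matérn field of smoothness $\alpha$ sampled on the grid.

The *Student module* is the one used by Anonymous (2026). It has $K-1$ degrees of freedom, location $\bar Z_t$ and squared scale $(1+1/K)v_t$, where $v_t$ is the unbiased sample variance.

**Theorem 2** (Locking every grid value). *Assume (G) and (8). For every $n\ge1$, $K\ge K_0$ and $0\le\tau\le c_1/\sqrt K$,*

$$\mathcal R_K(\tau)\ \asymp\ \frac1K\min\Big\{k,\ \ K^{D/(2\alpha+2D)},\ \ (\tau\sqrt K)^{-D/\alpha}\Big\}.\tag{9}$$

*The last entry is $+\infty$ when $\tau=0$. All constants depend only on $D,\alpha,B$. Student modules followed by reverse projection attain the upper bound.*

With exact locks, the risk grows linearly in $k$ until $k\asymp K^{D/(2\alpha+2D)}$. It then stays at order $K^{-(2\alpha+D)/(2\alpha+2D)}$, however fine the grid. Every exponent strictly between $1/2$ and $1$ occurs for some smoothness.

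The third entry measures the cost of exactness. Letting each marginal move by a fixed fraction of its standard error restores the rate $1/K$.

Student modules are equivariant under a separate affine change of each task. Their expected price therefore obeys the upper bound in (9) for every Gaussian field with correlation (8), whatever its means and positive variances. By (2), reverse projection adds at most that amount to the risk of any estimator to which Proposition 1 applies.

### 4.3 The true copula does not suffice

The usual last step of a marginals-first pipeline attaches a copula. In family (G), the correct copula is known.

**Theorem 3** (Copula barrier). *In family (G), take any modules that return continuous, strictly increasing distribution functions. Let $\widehat Q$ join them by the copula of $N(0,\Sigma)$. For all $k,K\ge1$,*

$$\sup_{|\theta|\le1}\mathbb E_\theta\,\mathrm{KL}(P_\theta\|\widehat Q)\ge\min\Big\{\frac1{32},\frac{k}{8K}\Big\}.\tag{10}$$

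For the modules $N(\bar Z_t,1)$, this predictor is $N(\bar Z,\Sigma)$ and its risk is exactly $k/(2K)$. Under (8) with $k\ge K$, the risk in (10) stays above a constant while (9) tends to zero. The dependence of an optimal predictor must compensate for the errors of the fitted marginals.

### 4.4 Arbitrary targets and supplied marginals

We finally drop all sampling assumptions. Let $\Delta=\sum_t\mathrm{KL}(P_t\|m_t)$. For one task, $\Pi=\Delta$. For $k$ nonconstant tasks, let $C(P)$ be the least constant such that $\Pi(P,m)\le C(P)\Delta$ for all $m$. Put

$$\lambda(P)=\inf\frac{\mathrm{Var}_P\sum_tg_t(Z_t)}{\sum_t\mathrm{Var}_P\,g_t(Z_t)},$$

over bounded $g_t$ with positive denominator. For two tasks, $\lambda=1-\rho$, where $\rho$ is their maximal correlation.

**Theorem 4** (When the price is linear). *For every such $P$ and every $m$,*

$$\frac1{\lambda(P)}\le C(P)\le2+\frac{k}{\lambda(P)},\qquad \Pi(P,m)\le\Delta+\sqrt{2\Delta}.\tag{11}$$

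*For each $k\ge3$, there is a law with $\lambda=1$ and $C(P)\ge(k-1)^2/(4k+4)$. The order $\sqrt\Delta$ is attained with two tasks.*

The one-task identity thus survives, up to a constant, exactly when $\lambda(P)>0$.

## 5 RELATED WORK

**Marginals-first modelling.** Two-stage copula estimation is classical. Joe (2005) studies its asymptotic efficiency in fixed dimension. Ensemble copula coupling uses the same order of operations for forecast fields (Schefzik et al., 2013). Markov melding replaces the marginal of a shared quantity (Goudie et al., 2019), and Anonymous (2026) lock one task during adaptation. We know of no earlier minimax analysis over all modules and all locked joint laws.

**Projections onto prescribed marginals.** Iterative proportional fitting minimizes KL in its first argument (Csiszár, 1975). Bickel et al. (1991) and Liu et al. (2024) study the variance reduction obtained from known marginals. Conditional-expectation operators, which also determine $\lambda(P)$, are central to their analyses. Wu et al. (2026) reconcile black-box conditional predictions in a small table with fixed marginals. Our question is the log-score loss forced by estimated marginals as their number grows.

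**Reverse projection and betting.** Proposition 1 is due to Csiszár & Tusnády (1984); see also Li (1999). Formula (4) is an instance of the duality between reverse projections and log-optimal e-variables (Larsson et al., 2025). Its additive form parallels the merging theorem of Wang (2025). We include short proofs and claim neither principle as new.

**Techniques.** Lemma 1 uses a regularized form of the design argument of Kiefer & Wolfowitz (1960). Averaging a module's sensitivity over $\theta$ follows the idea behind the van Trees inequality (Gill & Levit, 1995). Our upper bounds split the noise into a low-dimensional part and a uniformly small part, as in local complexity bounds for convex hulls (Bousquet et al., 2002). The transition from $k/K$ to $K^{-1/2}$ is familiar from convex aggregation (Tsybakov, 2003), where $k$ weights are unknown. Here it arises from the locks, with one unknown scalar. Lemma 3 is an elementary relative of the Gaussian approximation results of Kuelbs & Li (1993).

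## 6 CONCLUSION

Locking many separately fitted marginals can turn a one-parameter problem into one with a nonparametric rate. In families (G) and (E), the widths of the task set determine that rate up to logarithms. For the stationary fields (8), the order is exact and stays bounded as the grid is refined.

The logarithmic gap in Theorem 1 remains open. Our upper bounds require freely combinable task values, so they do not cover linearly dependent locks. The guarantees concern log score. Reverse projection is a convex problem, but we give no runtime bound and report no experiments.

## A PROOFS

The subsections can be read by topic.

- **Tools.** A.1 proves Propositions 1 and 2. A.2 converts widths into an optimal design.
- **Theorem 1.** A.3 treats Gaussian tasks and A.4 treats events.
- **Theorem 2.** A.5 proves the lower bound and A.6 the upper bound.
- **Theorems 3 and 4.** These are proved in A.7 and A.8.

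We use $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$ and write $\gamma$ for the standard normal density. The symbols $\lesssim$, $c$ and $C$ hide constants with the dependence stated in the relevant theorem. We repeatedly use, for bounded $F\ge0$ and $x>0$,

$$\mathrm{KL}(P\|Q)\ge\mathbb E_P\log F+1-\mathbb E_QF,\qquad \frac{(x-1)^2}{2\max(1,x)}\le\ell(x)\le\frac{(x-1)^2}{2\min(1,x)}.\tag{12}$$

### A.1 Reverse projection, thinning and duality

*Proof of Proposition 1.* First minimize over laws of $Z$, compactifying $\mathbb R$ to $[-\infty,\infty]$. The constraint set is weakly compact and KL is lower semicontinuous, so a minimizer exists. Map infinite coordinates to zero. This map fixes $H_Z$ and each $m_t$, so it increases neither KL nor the total-variation distances. Attach $H_{U|Z}$ to obtain $\Lambda$. Compactness and joint lower semicontinuity also allow a measurable choice as a function of $(H,m)$ (Brown & Purves, 1973).

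Let $Q'\in\mathcal F_\tau(m)$. Let $p,h,q,q'$ be densities of $P,H,\Lambda,Q'$ under a common measure. Convexity of the class gives

$$\int_{h>0}h\log(1-u+uq'/q)\le0,\qquad 0<u<1.$$

Divide by $u$ and let $u\downarrow0$. Monotone convergence gives $\int_{h>0}hq'/q\le1$. If $\mathrm{KL}(P\|H)$ and $\mathrm{KL}(P\|Q')$ are finite, Jensen's inequality yields

$$\mathrm{KL}(P\|\Lambda)-\mathrm{KL}(P\|H)-\mathrm{KL}(P\|Q')=\mathbb E_P\log\frac{hq'}{pq}\le0.$$

Minimize over $Q'$. The lower bound in (2) is the definition of the price. □

*Proof of Proposition 2.* It suffices to treat laws of $Z$.

Any measure $G'$ with $G'_t\le m_t$ for all $t$ can be completed to a locked law. Indeed, the deficits $m_t-G'_t$ have a common mass $u$. If $u>0$, add $u^{1-k}\bigotimes_t(m_t-G'_t)$. Applying this to $G'=G/\max\{1,\max_t dG_t/dm_t\}$ proves (3).

The objective in (4) equals $\mathbb E_P\log F+1-\sum_tm_t(f_t)$. By (12), it is at most the price.

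For the converse, assume the supremum is finite. Then $P_t\ll m_t$, since otherwise a large bet on an $m_t$-null set has unbounded value.

Suppose first that the alphabets are finite, and delete their $m_t$-null symbols. By completion, the price is the minimum of $\sum_zP(z)\log[P(z)/Q(z)]$ over measures with $Q_t\le m_t$. Slater's condition holds. With multipliers $f_t\ge0$, the Lagrangian is minimized at $Q=P/F$. This gives (4).

For real tasks, take finite interval partitions whose mesh tends to zero on compact sets. Solve each discretized problem. Inside each product cell $\prod_tI_t$, spread both the discretized target and the minimizer according to $\bigotimes_tm_t(\cdot\mid I_t)$. The resulting laws satisfy $P^{(i)}\Rightarrow P$ and $Q^{(i)}\in\mathcal F_0(m)$, and $\mathrm{KL}(P^{(i)}\|Q^{(i)})$ is at most the supremum in (4). The locked laws of $Z$ form a weakly compact set. Joint lower semicontinuity of KL completes the proof. □

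### A.2 Widths and an optimal design

Let $\mathcal H$ be the span of the $\phi_t$, with the $L^2(P_0)$ inner product. For a probability vector $w$ and $\eta>0$, define operators on $\mathcal H$ by

$$S=\sum_tw_t\,\phi_t\otimes\phi_t,\qquad R=(S+\eta I)^{-1},\qquad A=SR,\qquad M=\operatorname{tr}A.$$

In (G), $\|\phi_t\|=1$. In (E), $\mathbb E_0Z_t\in[\kappa,1-\kappa]$, so $\kappa/2\le\|\phi_t\|^2\le1$. We take $K_0$ large enough that $\|\phi_t\|^2\ge K^{-1/2}$.

**Lemma 1.** *There are $w$ and $\eta$ such that $M=\eta K$ and*

$$\langle\phi_t,R\phi_t\rangle\le M,\qquad \|(I-A)\phi_t\|^2\le\frac{M^2}{K},\qquad \operatorname{tr}(RSR)\le K.\tag{13}$$

*Moreover, $1/2\le M\le\sqrt K$ and $M/K\le\omega_K\le4M/K$.*

*Proof.* For each $\eta$, choose $w$ to maximize $\log\det(S+\eta I)$. The first-order condition is $\langle\phi_t,R\phi_t\rangle\le\operatorname{tr}(SR)=M$ for all $t$. Strict concavity makes $S$ unique, so $S$ and $M$ are continuous in $\eta$. Also

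$$\frac{\operatorname{tr}S}{\operatorname{tr}S+\eta}\le M\le\frac1\eta.$$

Hence some $\eta$ satisfies $M=\eta K$. For this choice, $M\le\sqrt K$ and $\eta\le K^{-1/2}\le\operatorname{tr}S$, so $M\ge1/2$. The rest of (13) follows from $I-A=\eta R$ and $R\preceq I/\eta$.

Let $V$ be spanned by the eigenvectors of $S$ with eigenvalue at least $\eta$. Then $\dim V\le2M$. On $V^\perp$ we have $R\succeq I/(2\eta)$, so $\mathrm{dist}(\phi_t,V)^2\le2\eta M=2M^2/K$. This gives $\omega_K\le4M/K$.

Conversely, subspaces in (6) may be projected into $\mathcal H$. Take $V\subseteq\mathcal H$ of dimension at most $j$, with maximal distance $d$. Use $A\preceq I$ on $V$ and $A\preceq S/\eta$ on $V^\perp$. Then $M\le j+d^2K/M$, which implies $M\le j+d\sqrt K$. □

Let $\mathbb P_K$ be the empirical law. Define the noise vector $g\in\mathcal H$ by $\langle g,f\rangle=\sqrt K(\mathbb P_K-P_\theta)f$. In (G), it is standard Gaussian. In (E), $\mathbb E_\theta\langle g,f\rangle^2\le\frac32\|f\|^2$.

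Both lower bounds in Theorem 1 use the stakes

$$a_t=-\frac{c_0w_t\langle g,R\phi_t\rangle}{\sqrt K},\qquad\text{for which}\quad \sum_ta_t\phi_t=-\frac{c_0Ag}{\sqrt K},\quad \|a\|_1\le\frac{c_0\|S^{1/2}Rg\|}{\sqrt K}.\tag{14}$$

The last inequality is Cauchy–Schwarz with weights $w_t$.

### A.3 Gaussian tasks

**Upper bound.** Take $m_t=N(\bar Z_t,1)$. Split $\bar Z_t-\theta=h_t+e_t$, where $h_t=\langle Ag,\phi_t\rangle/\sqrt K$. The law $G=N(\theta\mathbf 1+h,\Sigma)$ satisfies

$$\mathbb E\,\mathrm{KL}(P_\theta\|G)=\frac{\mathbb E\|Ag\|^2}{2K}\le\frac M{2K},\qquad \log\frac{dG_t}{dm_t}(z)\le|e_t|\big(|z-\theta|+|h_t|+|e_t|\big).$$

By (13), $e_t$ has standard deviation at most $M/K$. Each of $Z_t-\theta$, $h_t$ and $e_t$ has variance at most one. The largest square of $k$ centered Gaussians with variances at most $v$ has mean $O(v\log2k)$. Thus (3) and Cauchy–Schwarz give $\mathbb E\Pi\lesssim M\log(2k)/K$. Apply Proposition 1 to the plug-in law of Section 3.2, and use Lemma 1.

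The lower bound rests on the following lemma, which also allows a tolerance.

**Lemma 2** (Accurate modules follow their noise). *In (G), take a pipeline with tolerance $\tau$ and worst-case risk $r$. Let $\chi$ be odd, 1-Lipschitz and bounded by $b\ge1$, with $\int\chi'\gamma\ge0.6$. Suppose $b(\sqrt{r/2}+\tau)\le1/40$. Let $a\in\mathbb R^k$ be a fixed linear function of $\bar Z-\theta\mathbf 1$ with $\beta_t:=-K\,\mathrm{Cov}(a_t,\bar Z_t)\ge0$ for all $t$. For fixed $a$, put $V(a)=\mathrm{Var}\sum_ta_t\chi(X_t)$. Then*

$$r\ge\frac{\sum_t\beta_t}{2K}-\mathbb EV(a)-2b\tau\,\mathbb E\|a\|_1-b\,\mathbb E\big[\|a\|_1\mathbf 1\{b\|a\|_1>1/2\}\big].\tag{15}$$

*Proof.* Put $L_t=\int\chi(z-\theta)\,m_t(dz)$ and $\psi_t(\theta)=\mathbb E_\theta L_t$. Data processing, Pinsker's inequality and Jensen's inequality give

$$\mathbb E_\theta\mathrm{TV}(N(\theta,1),m_t)\le\epsilon:=\sqrt{r/2}+\tau.$$

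Hence $|\psi_t|\le2b\epsilon$ and $\mathbb E_\theta\int\chi'(z-\theta)m_t(dz)\ge0.6-2\epsilon$.

The labels of task $t$ have density $\prod_i\gamma(x_i-\theta)$. By Fubini's theorem, $\psi_t$ is absolutely continuous, and almost everywhere

$$c_t(\theta):=K\,\mathbb E_\theta[(\bar Z_t-\theta)L_t]=\psi_t'(\theta)+\mathbb E_\theta\int\chi'(z-\theta)\,m_t(dz).$$

The average of $c_t$ over $[-1,1]$ is therefore at least $0.6-4b\epsilon\ge1/2$.

Gaussian conditioning shows that the mean of $a_t$ given the labels of task $t$ is $-\beta_t(\bar Z_t-\theta)$. The module sees only those labels. Consequently,

$$\mathbb E_\theta[-a_tL_t]=\beta_tc_t(\theta)/K.\tag{16}$$

Now fix the sample. If $b\|a\|_1\le1/2$, apply (12) to $F=1+\sum_ta_t\chi(Z_t-\theta)$. This gives

$$\mathrm{KL}(P_\theta\|\widehat Q)\ge-\sum_ta_tL_t-2b\tau\|a\|_1-V(a).$$

If $b\|a\|_1>1/2$, the right side is at most $b\|a\|_1$ and the left side is nonnegative. Take expectations, average over $\theta$, and use (16). The law of $a$ does not depend on $\theta$. □

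**Lower bound.** Let $\chi$ clip its argument to $[-b,b]$, with $b=2\sqrt{\log K}$. If $b\sqrt{r/2}>1/40$, then $r\gtrsim1/\log K$, which suffices because $\omega_K\le1$.

Otherwise use (14) with $c_0=1/(20\log K)$. Then $\beta_t=c_0w_t\langle\phi_t,R\phi_t\rangle\ge0$ and $\sum_t\beta_t=c_0M$. By (13), $\|a\|_1\le c_0W$, where $W$ is the norm of a centered Gaussian vector and $\mathbb EW^2\le1$. In particular, $\mathbb Ee^{W^2/4}\le\sqrt2$.

We have $\mathbb E(X_t-\chi(X_t))^2\le e^{-b^2/2}=K^{-2}$. Minkowski's inequality then gives

$$\mathbb EV(a)\le2c_0^2\,(M/K+K^{-2}).$$

The event $b\|a\|_1>1/2$ forces $W>5\sqrt{\log K}$. The last term in (15) is therefore $O(bc_0K^{-3})$. For $K\ge K_0$, we obtain $r\ge c_0M/(4K)$. Lemma 1 proves (7) for (G). □

### A.4 Event tasks

We use Bernstein's inequality in Hilbert space (Pinelis, 1994). For $K$ i.i.d. centered vectors with norm at most $b$ and second moment at most $v$, the average has norm at most $C(\sqrt{vx/K}+bx/K)$ with probability at least $1-2e^{-x}$.

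Put $\kappa_t=\mathbb E_0[sZ_t]$. Then $p_t(\theta):=\mathbb E_\theta Z_t=p_t(0)+\theta\kappa_t$ lies in $[\kappa/2,1-\kappa/2]$. We identify $m_t$ with its probability of one.

**Upper bound.** Let $m_t$ be $\bar Z_t$ clipped to $[\kappa/4,1-\kappa/4]$. Then $|m_t-\bar Z_t|\le|\bar Z_t-p_t(\theta)|^2/\kappa$. Hoeffding's inequality gives

$$\mathbb E\max_t|m_t-\bar Z_t|\lesssim\log(2k)/K.$$

In (4), the best rescaling of a bet has $\sum_tm_t(f_t)=1$. Write $f_t(z)=f_t(0)+u_tz$. Then $\|u\|_1\le4/\kappa$ and $F\le4/\kappa$. By (12),

$$\mathbb E_\theta\ell(F)\ge\frac\kappa8\mathrm{Var}_\theta F\ge\frac\kappa{16}\Big\|\sum_tu_t\phi_t\Big\|^2.$$

Split $g=Ag+(I-A)g$ in the linear term of (4), and complete the square for the first part. This yields

$$\Pi(P_\theta,m)\lesssim\frac{\|Ag\|^2}K+\max_t\big|(\mathbb P_K-P_\theta)(I-A)\phi_t\big|+\max_t|m_t-\bar Z_t|.$$

The first term has mean at most $3M/(2K)$. For the second, $|\phi_{t'}|\le1$ and (13) give the pointwise bound

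$$|A\phi_t|\le\sum_{t'}w_{t'}|\langle\phi_{t'},R\phi_t\rangle|\le\langle\phi_t,RSR\,\phi_t\rangle^{1/2}\le\sqrt M.$$

Thus $(I-A)\phi_t$ is bounded by $1+\sqrt M$ and has variance at most $3M^2/(2K)$. Bernstein's inequality and a union bound show that the second term has mean $O(M\log(2k)/K)$. Proposition 1 and Lemma 1 finish the upper bound.

**Lower bound.** Take a pipeline with worst-case risk $r$, and use (14) with $c_0=c/\log K$. The bet $F=1+\sum_ta_t(Z_t-p_t(\theta))$ gives, as in Lemma 2,

$$r\ge-\sum_t\mathbb E_\theta[a_t(m_t-p_t(\theta))]-\frac{9c_0^2M}{4K}-\mathbb E_\theta\big[\|a\|_1\mathbf 1\{\|a\|_1>1/2\}\big].\tag{17}$$

We first bound the last term. For a pattern $z$ of positive probability, let $e_z\in\mathcal H$ represent evaluation at $z$. Then $\|S^{1/2}e_z\|^2=\sum_tw_t\phi_t(z)^2\le1$. So $S^{1/2}Rg/\sqrt K$ is an average of $K$ i.i.d. centered vectors of norm at most $2/\eta\le4K$. Their second moment is at most $3K/2$ by (13).

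Apply Bernstein's inequality with $x=3\log K$. For small $c$, it gives $\|a\|_1\le1/2$ except with probability $2K^{-3}$. Since always $\|a\|_1\le4c_0K$, the last term in (17) is at most $8c_0/K^2$.

For the first term, put

$$\psi_t=w_tR\phi_t,\qquad \beta_t(\theta)=\mathrm{Cov}_\theta(\psi_t,Z_t),\qquad b_t(\theta)=\mathbb E_\theta m_t-p_t(\theta).$$

Pinsker's inequality gives $|b_t|\le\sqrt r$. We have $a_t=-c_0(\mathbb P_K-P_\theta)\psi_t$, and regression on a binary variable is linear. Condition on the labels of task $t$, then differentiate their Bernoulli likelihood:

$$-\mathbb E_\theta[a_t(m_t-p_t)]=c_0\beta_t\,\frac{\mathbb E_\theta[(\bar Z_t-p_t)m_t]}{p_t(1-p_t)}=\frac{c_0}K\,\beta_t\Big(1+\frac{b_t'}{\kappa_t}\Big).\tag{18}$$

Explicitly, $\beta_t(\theta)=\mathbb E_0[\psi_t\phi_t(1+\theta s)]-\theta^2\kappa_t\mathbb E_0[\psi_ts]$. Hence $\beta_t(0)\ge0$, $\sum_t\beta_t(0)=M$ and $|\beta_t'|\le2\|\psi_t\|$. Moreover,

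$$\sum_t\|\psi_t\|\le\big(\operatorname{tr}RSR\big)^{1/2}\le\sqrt K.$$

Restrict to $|\theta|\le\delta:=M/(8\sqrt K)\le1/8$. On this interval, $\sum_t\beta_t\ge3M/4$ and $\sum_t\sup|\beta_t|\le5M/4$. Integration by parts gives

$$\Big|\frac1{2\delta}\int_{-\delta}^\delta\sum_t\frac{\beta_tb_t'}{\kappa_t}\,d\theta\Big|\le\frac{\sqrt r}\kappa\Big(\frac{5M}{4\delta}+2\sqrt K\Big)=\frac{12\sqrt{rK}}\kappa.$$

If the right side exceeds $M/4$, then $r\gtrsim M^2/K\ge M/(2K)$. Otherwise, the sum of (18) over $t$ has average at least $c_0M/(2K)$. Averaging (17) then gives $r\ge c_0M/(4K)$ for $K\ge K_0$. This proves (7) for (E). □

### A.5 Stationary fields: the lower bound

The eigenvalues of $\Sigma$ are $k\mu(\xi)$. In a decomposition $\xi=\xi'+\xi''$, one summand has norm at least $|\xi|/2$. Since $\sum_\xi\mu(\xi)=1$, assumption (8) implies $\mu*\mu\le C\mu$. The entrywise powers of $\Sigma$ therefore satisfy

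$$\Sigma^{\circ j}\preceq C^j\Sigma,\qquad j\ge1.\tag{19}$$

Use Lemma 2 with $\chi=\sin$ and $b=1$. Here $\int\chi'\gamma=e^{-1/2}>0.6$. Also $\mathrm{Cov}(\sin X_t,\sin X_{t'})=e^{-1}\sinh\Sigma_{tt'}$, so (19) gives $V(a)\lesssim a^\top\Sigma a$.

Set $c_1=1/(80\sqrt B)$, so that $\tau\le1/80$. We may assume $\sqrt{r/2}\le1/80$, because the right side of (9) is at most one. Put

$$N_*=K^{1/(2\alpha+2D)},\qquad N=\Big\lfloor\min\Big\{n,\ N_*,\ \big(c_1/(\tau\sqrt K)\big)^{1/\alpha}\Big\}\Big\rfloor\ge1.$$

Let $E_N$ project onto the frequencies $|\xi|<N$. Its rank $J$ lies between $N^D$ and $(2N)^D$. For a small constant $c_0$, take

$$a=-c_0\Sigma^{-1}E_N(\bar Z-\theta\mathbf 1).$$

Then $\beta_t=c_0J/k$ and $a^\top\Sigma a=c_0^2W/K$, where $W$ is chi-squared with $J$ degrees of freedom. By (8),

$$\|a\|_1^2\le k\|a\|_2^2\le\frac{Bc_0^2N^{D+2\alpha}W}{K}\le\frac{Bc_0^2W}{N_*^D}.$$

The tolerance term in (15) is at most $2\sqrt B\,c_0\tau N^\alpha J/\sqrt K\le c_0J/(40K)$.

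For the last term in (15), put $x=N_*^D/(4Bc_0^2)$. That term is at most

$$2Bc_0^2\,\mathbb E[W\mathbf 1\{W>x\}]\le16Bc_0^2\,2^{J/2}e^{-x/8}.$$

For small $c_0$, this is $O(c_0^2e^{-N_*^D})$, hence $O(c_0^2/K)$. Lemma 2 now gives

$$r\ge\Big(\frac{c_0}2-\frac{c_0}{40}-Cc_0^2\Big)\frac JK\gtrsim\frac{N^D}K.$$

This is the lower bound in (9). □

### A.6 Stationary fields: the upper bound

Write $\|h\|_\Sigma^2=h^\top\Sigma^{-1}h=\sum_\xi|\hat h(\xi)|^2/\mu(\xi)$, where $\hat h$ is the Fourier transform normalized by $1/k$. Because the tasks have unit variance, $\|h\|_\infty\le\|h\|_\Sigma$.

**Lemma 3** (Approximation without a logarithm). *Assume (8). Let the random vector $T\in\mathbb R^k$ satisfy $\|u^\top T\|_{L^q}\le C_q(u^\top\Sigma u)^{1/2}$ for all fixed $u$ and all $q\ge2$. For each integer $N\ge1$, there is a random vector $h$ with*

$$\|T-h\|_\infty\le CN^{-\alpha}\ \text{ surely},\qquad \big\|\,\|h\|_\Sigma\big\|_{L^q}\le C_q'N^{D/2}\ \text{ for all }q\ge2.$$

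*For $N=n$, one may take $h=T$.*

*Proof.* For an integer $L$ with $4L\le n$, let $V_L$ be the tensor-product de la Vallée Poussin filter. In one dimension it is twice the Fejér filter of order $2L$ minus that of order $L$. For $4L>n$, let $V_L=I$. In both cases, the multiplier lies in $[0,1]$, equals one for $|\xi|\le L$, and vanishes for $|\xi|\ge2L$. Positivity of the Fejér kernels bounds the sup-norm operator norm by $3^D$.

Put $L_j=2^jN$ and $T_j=(V_{2L_j}-V_{L_j})T$. Then $T=V_NT+\sum_{j\ge0}T_j$, with finitely many nonzero terms, and $V_{4L_j}T_j=T_j$. Since $\sum_{|\xi|>L}\mu(\xi)\lesssim L^{-2\alpha}$, every $L^q$ norm of $T_j(t)$ is $O(L_j^{-\alpha})$.

With thresholds $u_j=2^{j\alpha/2}L_j^{-\alpha}$, applied coordinatewise, define

$$h=V_NT+\sum_{j\ge0}V_{4L_j}\big[T_j\mathbf 1\{|T_j|>u_j\}\big].$$

Then $\|T-h\|_\infty\le3^D\sum_ju_j\lesssim N^{-\alpha}$. If $N=n$, then $h=T$.

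The quantity $\|V_NT\|_\Sigma^2$ is at most a sum of $O(N^D)$ terms $|\hat T(\xi)|^2/\mu(\xi)$. Each has bounded moments, so this part of $h$ satisfies the claim.

By (8) and Parseval's identity, $\|V_{4L}f\|_\Sigma\lesssim L^{\alpha+D/2}(k^{-1}\sum_tf(t)^2)^{1/2}$. Fix $p>D/\alpha$. Then

$$\big\|T_j(t)\mathbf 1\{|T_j(t)|>u_j\}\big\|_{L^q}\le u_j^{-p}\|T_j(t)\|_{L^{q(p+1)}}^{p+1}\lesssim L_j^{-\alpha}2^{-jp\alpha/2}.$$

The $j$th summand of $h$ thus contributes $O(N^{D/2}2^{j(D-p\alpha)/2})$ to the $L^q$ norm of $\|h\|_\Sigma$. This is summable. □

By equivariance, take $\theta=0$ and write $P=P_0$. Lemma 3 applies to $X$ and to $\sqrt K\bar Z$.

It also applies to $\sqrt K(v-\mathbf 1)$. Indeed, $(K-1)v_t=\sum_{i=1}^{K-1}X_i(t)^2$ for independent $N(0,\Sigma)$ vectors $X_i$. So $u^\top(v-\mathbf 1)$ is a centered Gaussian polynomial of degree two, with variance $2u^\top\Sigma^{\circ2}u/(K-1)$. Use (19) and Gaussian hypercontractivity, which bounds the $L^q$ norm of such a polynomial by $q-1$ times its $L^2$ norm.

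Taking $N=1$ shows that all moments of $\|X\|_\infty$, $\|\bar Z\|_\infty$ and $\|v\|_\infty$ are bounded, uniformly in $n$ and $K$.

**A nearby Gaussian law.** With a large constant $C_1$, choose

$$N=\min\Big\{n,\ \lceil N_*\rceil,\ \big\lceil(C_1/(\tau\sqrt K))^{1/\alpha}\big\rceil\Big\}.$$

The right side of (9) has order $N^D/K$, and $N^D/K\lesssim K^{-1/2}$. Lemma 3 gives random vectors $h_1,h_2$ with

$$\|\bar Z-h_1\|_\infty\le\epsilon,\qquad \|v-\mathbf 1-h_2\|_\infty\le\epsilon,\qquad \big\|\,\|h_i\|_\Sigma\big\|_{L^q}\lesssim(N^D/K)^{1/2}.$$

Here $\epsilon=CN^{-\alpha}K^{-1/2}$, except that $\epsilon=0$ when $N=n$. For $K\ge K_0$, we have $\epsilon\le1/4$.

Let $\mathcal E$ be the event that $\|h_i\|_\Sigma\le1/(4\sqrt B)$ for $i=1,2$. Markov's inequality with $q=16$ gives $\Pr(\mathcal E^c)\lesssim K^{-4}$. On $\mathcal E$, define

$$G=N(h_1,\Sigma'),\qquad \Sigma'=\Sigma+\tfrac12(h_2\mathbf 1^\top+\mathbf 1h_2^\top).$$

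Since $\|\mathbf 1\|_\Sigma^2=1/\mu(0)\le B$,

$$\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\|_{\mathrm F}\le\sqrt B\,\|h_2\|_\Sigma\le1/4.$$

So $\Sigma'$ is positive definite. The Gaussian KL formula gives

$$\mathrm{KL}(P\|G)\lesssim\|h_1\|_\Sigma^2+\|h_2\|_\Sigma^2.\tag{20}$$

**Matching the marginals.** The marginal $G_t$ is $N(h_1(t),1+h_2(t))$. Its mean and variance are within $\epsilon$ of $\bar Z_t$ and $v_t$. On $\mathcal E$, we also have $|\bar Z_t|\le1/2$ and $v_t\in[1/2,3/2]$.

By $\log(1+y)\le y$ and Stirling's formula, the standard Student density with $K-1$ degrees of freedom is at least

$$(2\pi)^{-1/2}\exp\Big\{-\frac CK-\frac{Kx^2}{2(K-1)}\Big\}.$$

Consequently, on $\mathcal E$,

$$\log\frac{dG_t}{dm_t}(z)\le C(\epsilon+1/K)(1+z^2).\tag{21}$$

If $N=n$ or $N=\lceil N_*\rceil$, then $\epsilon\lesssim N^D/K$. Combine (3), (20), (21) and $\mathbb E\|X\|_\infty^2\lesssim1$. This gives $\mathbb E[\Pi\,\mathbf 1_{\mathcal E}]\lesssim N^D/K$.

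In the remaining case, (21) and $N^\alpha\lesssim\sqrt K$ give

$$\mathrm{TV}(G_t,m_t)\le\mathbb E_{G_t}\log_+\frac{dG_t}{dm_t}\lesssim N^{-\alpha}K^{-1/2}\le\tau/C_1.$$

For large $C_1$, the law $G$ itself lies in $\mathcal F_\tau(m)$. Thus $\mathbb E[\Pi_\tau\mathbf 1_{\mathcal E}]\lesssim N^D/K$ in every case.

**The exceptional event.** We must control very small sample variances uniformly in $n$. Put $\alpha_0=\min(\alpha,1)$ and $q_0=\lceil1+4D/\alpha_0\rceil$, and take $K_0>q_0$. Let $W(t)=(X_1(t),\dots,X_{q_0}(t))$, so that $(K-1)v_t\ge\|W(t)\|^2$.

By (8), $\mathbb E(X_t-X_{t'})^2\lesssim(|t-t'|/n)^{4\alpha_0/3}$. Kolmogorov's chaining bound shows that the Hölder seminorm of $W$, of order $\alpha_0/2$ in the metric $|t-t'|/n$, has bounded mean.

For $0<u<1$, take a net of mesh $u^{2/\alpha_0}$ with $O(u^{-2D/\alpha_0})$ grid points. Suppose the seminorm is at most $u^{-1/2}$ and $\min_t\|W(t)\|\le u$. Then $\|W\|\le2\sqrt u$ at some net point. Hence

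$$\Pr\big(\min_t\|W(t)\|\le u\big)\lesssim u^{1/2}+u^{q_0/2-2D/\alpha_0}\lesssim u^{1/2}.$$

So $\max_t\log_+(1/\|W(t)\|)$ has bounded second moment. The Student density formula gives

$$\log\frac{dP_t}{dm_t}(z)\le C+v_t+K\log(1+|z-\bar Z_t|)+K\log_+\frac1{\|W(t)\|}.$$

Applying (3) with $G=P$ shows that $\|\Pi\|_{L^2}\lesssim K$. By Cauchy–Schwarz, $\mathbb E[\Pi_\tau\mathbf 1_{\mathcal E^c}]\lesssim1/K$.

We have proved $\mathbb E\Pi_\tau\lesssim N^D/K$. Gaussian marginals have finite divergence from Student laws, so Proposition 1 applies to the plug-in law. It adds $1/(2K)$ and completes Theorem 2. □

### A.7 The copula barrier

Let $r\le1/32$ be the worst-case risk; otherwise there is nothing to prove. Let $T_t$ be the increasing bijection that sends $m_t$ to $N(0,1)$. The coordinatewise map $T$ sends $\widehat Q$ to $N(0,\Sigma)$.

For a fresh observation $Z$, put $L_t=\mathbb E_\theta[T_t(Z_t)\mid m_t]$. Talagrand's inequality states that $W_2^2(\nu,N(0,1))\le2\,\mathrm{KL}(\nu\|N(0,1))$ (Talagrand, 1996). Monotone coupling is optimal on the line. With data processing, this gives

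$$\mathbb E_\theta\big[T_t(Z_t)-(Z_t-\theta)\big]^2\le2r.$$

Thus $|\mathbb E_\theta L_t|\le1/4$ and $\mathbb E_\theta[(Z_t-\theta)T_t(Z_t)]\ge3/4$.

Differentiate the Gaussian densities of the labels and of $Z_t$. The uniform second-moment bound justifies this in integrated form, and gives

$$-K\,\mathbb E_\theta[(\bar Z_t-\theta)L_t]=\mathbb E_\theta[(Z_t-\theta)T_t(Z_t)]-\frac{d}{d\theta}\mathbb E_\theta L_t.$$

The average of this expression over $[-1,1]$ is at least $1/2$.

Take $a=-\frac12\Sigma^{-1}(\bar Z-\theta\mathbf 1)$. Its mean given the labels of task $t$ has $t$th coordinate $-\frac12(\bar Z_t-\theta)$. The variational formula for KL, applied to the function $a^\top T(z)$, yields

$$\mathrm{KL}(P_\theta\|\widehat Q)\ge a^\top L-\tfrac12a^\top\Sigma a.$$

Take expectations and average over $\theta$. The first term contributes at least $k/(4K)$, and the second subtracts $k/(8K)$. □

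### A.8 The price for arbitrary laws

**Upper bound on $C(P)$.** Assume $\lambda>0$ and write $\Delta_t=\mathrm{KL}(P_t\|m_t)$. By (12), every bounded $f>-1$ satisfies

$$(P_t-m_t)(f)-\mathbb E_P\,\ell(1+f)\le\Delta_t.\tag{22}$$

Take a bet in (4). Split it as $g_t=\min(f_t,1)$ and $e_t=f_t-g_t$, and put $G=\sum_tg_t(Z_t)\le k$.

If some $e_t>0$, then $G\ge1$. The function $\ell(1+\cdot)$ is superadditive on $[0,\infty)$, so

$$\ell(F)\ge\ell(G)+\sum_t\ell(1+e_t).$$

This also holds when every $e_t$ is zero. By (22), the terms involving the $e_t$ contribute at most $\Delta$ to (4).

By (12), $\mathbb E\,\ell(G)\ge\mathrm{Var}(G)/(2k)\ge\frac{\lambda}{2k}\sum_t\mathrm{Var}\,g_t$. For $0<u<1$, apply (22) to $u(g_t-\mathbb Eg_t)$ and use (12) again:

$$(P_t-m_t)(g_t)\le\frac{\Delta_t}u+\frac{u}{2(1-u)}\mathrm{Var}\,g_t.$$

Choose $u/(1-u)=\lambda/k$. The variance terms cancel, leaving $\Pi\le(2+k/\lambda)\Delta$.

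**Lower bound on $C(P)$.** Take bounded centered $g_t$ with $\sum_t\mathrm{Var}\,g_t=1$, and put $v=\mathrm{Var}\sum_tg_t$. For $dm_t=(1-\epsilon g_t)dP_t$, we have $\Delta=\epsilon^2/2+o(\epsilon^2)$.

For fixed $u>0$ and small $\epsilon$, the bet $f_t=1/k+u\epsilon g_t$ is nonnegative. It gives $\Pi\ge\epsilon^2(u-u^2v/2)+o(\epsilon^2)$. Hence $C(P)\ge2u-u^2v$. Optimizing over $u$ and $g$ gives $C(P)\ge1/\lambda$, including when $\lambda=0$.

**The square-root bound.** Assume $\Delta<\infty$. Let $\zeta(x)=x-1+e^{-x}\ge0$ and $L_t=\log(dP_t/dm_t)$. Since $\mathbb E_Pe^{-L_t}\le1$, we have $\mathbb E_P\zeta(L_t)\le\Delta_t$. Apply (3) with $G=P$, followed by Jensen's inequality:

$$\zeta(\Pi)\le\mathbb E_P\,\zeta\big(\max_t(L_t)_+\big)\le\Delta.$$

The inequality $e^{-y-y^2/2}\ge1-y$, at $y=\sqrt{2\Delta}$, shows that $\zeta(\Delta+\sqrt{2\Delta})\ge\Delta$. This proves the second part of (11).

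**Sharpness.** Let $k\ge3$ and $p=1/(k-1)$. With probability $p^2$, let $Z$ be the all-ones vector. Otherwise, let it be a uniformly chosen coordinate vector. The tasks are pairwise independent Bernoulli$(p)$ variables, so $\lambda=1$.

Supply $m_t=\mathrm{Bern}(1/(k+1))$. The bet $f_t=(k+1)Z_t/k$ gives $\Pi\ge\log(1+1/k)\ge1/(k+1)$. Bounding KL by the chi-squared divergence gives $\Delta\le4/(k-1)^2$. Thus $C(P)\ge(k-1)^2/(4k+4)$.

Finally, let $Z_1=Z_2$ be a fair bit, and supply $\mathrm{Bern}(1/2+u)$ and $\mathrm{Bern}(1/2-u)$. Every locked law puts mass at least $2u$ on $\{Z_1\ne Z_2\}$. Hence $\Pi\ge2u$, while $\Delta=-\log(1-4u^2)\sim4u^2$ as $u\to0$. □
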